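# On solving simple bilevel programs without a lower level tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** To solve a simple bilevel program with a nonconvex lower level, Lin, Xu and Ye modify the value function constraint twice. They replace the value function by the integral entropy function with parameter $\rho$ to gain smoothness, and they add a tolerance $\varepsilon$ to gain a constraint qualification. We ask whether the tolerance is needed. Let the constraint sets be compact, convex and subanalytic, with $n$ upper level and $m$ lower level variables. Let the lower level constraint set have interior, and let every lower level solution set have volume less than one. We prove that the smoothed problem with $\varepsilon=0$ has no nonzero abnormal multiplier at any feasible point. This holds for all large $\rho$ if the objectives are $C^1$ and subanalytic, and for almost all large $\rho$ if the lower level objective is $C^{n+m}$. In contrast, the same property for almost every tolerance requires of the order of $nm$ derivatives. For subanalytic $C^1$ data whose lower level solution sets have volume zero, we then analyze the smoothing projected gradient algorithm with $\varepsilon=0$. When it starts near the optimal set with suitably large parameters, its outer iterates accumulate only at global solutions, with or without calmness. If these solutions are calm of order $q$, the penalty parameters are $O((\rho/\ln\rho)^{1-q})$. In particular, they are bounded under calmness.

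**Key Words.** Bilevel program, value function, integral entropy function, constraint qualification, calmness, Sard's theorem, o-minimal structure.

**2020 Mathematics Subject Classification.** 90C26, 65K10, 49J52.

## 1 Introduction.

We study the simple bilevel program

$$\text{(SBP)}\qquad \min_{x\in X,\ y\in S(x)}F(x,y),\qquad S(x):=\operatorname*{argmin}_{y\in Y}f(x,y).$$

Throughout, $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are nonempty compact convex sets, $Y$ has nonempty interior, and $F,f$ are continuously differentiable on $\mathbb R^{n+m}$. No convexity of $f$ is assumed. With $V(x):=\min_{y\in Y}f(x,y)$, problem (SBP) is the case $\varepsilon=0$, denoted by (VP), of

$$(\mathrm{VP})_\varepsilon\qquad \min F(x,y)\quad\text{s.t.}\quad f(x,y)-V(x)\le\varepsilon,\quad (x,y)\in X\times Y.$$

The constraint of (VP) is nonsmooth, and it violates the Mangasarian–Fromovitz constraint qualification (MFCQ) at every feasible point [20]. Lin, Xu and Ye [13] treat the two defects separately. For the first, they replace $V$ by the integral entropy function of Fang and Wu [10],

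$$\gamma_\rho(x):=-\rho^{-1}\ln\int_Y e^{-\rho f(x,y)}\,dy,$$

inside a penalty method. For the second, they take $\varepsilon>0$. They recommend $\varepsilon=0$ only for calm problems, where they expect, without proof, that the penalty parameters stay bounded. On Mirrlees' problem [14], which is not calm, they report that the method fails when $\varepsilon=0$.

In this paper we ask whether smoothing alone removes both defects. That is, we drop the tolerance and consider

$$(\mathrm{VP})^\rho\qquad \min F(x,y)\quad\text{s.t.}\quad f(x,y)-\gamma_\rho(x)\le0,\quad (x,y)\in X\times Y.$$

The answer rests on a sign. The derivative of $\gamma_\rho$ in $\rho$ is $\rho^{-2}$ times the entropy of the Gibbs density. This entropy becomes negative once the density concentrates on a set of volume less than one. We obtain three results.

1. Suppose that every $S(x)$ has volume less than one. For subanalytic data and all large $\rho$, problem $(\mathrm{VP})^\rho$ satisfies the dual form of the MFCQ at every feasible point (Theorem 3.2). If only $X$ and $Y$ are subanalytic and $f\in C^{n+m}$, the same holds for almost all large $\rho$ (Theorem 3.1). The volume bound is sharp.

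2. Suppose that the data are subanalytic and every $S(x)$ has volume zero. With $\varepsilon=0$ and a suitable start near the optimal set, the outer iterates of the algorithm of [13] accumulate only at global solutions (Theorem 4.1). The order of calmness controls the growth of the penalty parameters (Theorem 4.2). For such data, this proves the boundedness expected in [13] whenever the accumulation points are calm local solutions.

3. The tolerance needs far more smoothness. On boxes, the number of derivatives of $f$ that guarantees the constraint qualification for almost every $\varepsilon$ is of order $nm$ (Theorem 5.1 and Corollary 5.1). For every $n$ and every $m\ge5$, there is a problem for which almost all large $\rho$ give the constraint qualification and no small $\varepsilon$ does.

We now discuss the closest work. Xu, Ye and Zhang [19] assume a weakened constraint qualification for limits of smoothed gradients. Alcantara and Takeda [1] extend gradient consistency to nonsmooth objectives and verify constraint qualifications for certain smoothed problems, keeping $\varepsilon>0$. Bai, Zeng and Zhang [2] study unbounded multipliers for a gap function reformulation with a convex lower level. Kurdyka–Łojasiewicz arguments for other smoothing and penalty methods appear in [16, 18].

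For definable constraints, all but finitely many constant relaxations are regular [4, 5]. These results do not cover the relaxation $\gamma_\rho-V$, which depends on $x$ and whose gradient need not be small. Moreover, $e^{-\rho f}$ is in general not globally subanalytic in $(x,y,\rho)$, so the integration theorems of [7, 8] do not apply to it. Our main tool is a definable set that contains the values and derivatives of $\gamma_\rho$ and obeys an approximate chain rule, in the spirit of the conservative fields of Bolte and Pauwels [6]. We combine it with Kurdyka's argument along definable curves [12].

Sard theorems for value functions, under smoothness of order $nm$, are due to Rifford [15] and to Barbet, Dambrine, Daniilidis and Rifford [3]. To our knowledge, it was not known that this order is necessary. Our construction builds on the Cantor set examples of Whitney [17] and Ferry [11].

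Section 2 collects background material. Section 3 proves the constraint qualification for $(\mathrm{VP})^\rho$, and Section 4 analyzes the algorithm. Section 5 treats $(\mathrm{VP})_\varepsilon$, and Section 6 concludes.

We write $w=(x,y)$, $\Omega=X\times Y$ and

$$g:=f-V,\qquad g_\rho:=f-\gamma_\rho,\qquad b_\rho:=\gamma_\rho-V,\qquad \ell=\ell(\rho):=\frac{\ln\rho}{\rho}.$$

Lebesgue measure is denoted by $\operatorname{vol}$, the normal cone by $N_\Omega$, and the projection by $P_\Omega$. A dot denotes the derivative along a curve. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries

**Definition 2.1 (NNAMCQ)** *The system $h(w)\le0$, $w\in\Omega$, with $h$ locally Lipschitz, satisfies the no nonzero abnormal multiplier constraint qualification at a feasible point $w$ if $h(w)<0$ or $0\notin\partial h(w)+N_\Omega(w)$. Here $\partial$ is the Clarke generalized gradient.*

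This is equivalent to the MFCQ when $\Omega$ has nonempty interior. By Danskin's theorem,

$$\partial g(w)=\nabla f(w)-\partial V(x)\times\{0\},\qquad \partial V(x)=\operatorname{co}\{\nabla_xf(x,z):z\in S(x)\}.$$

We will often use that, at an interior parameter value of a differentiable curve in $\Omega$,

$$\nu^T\dot w=0\qquad\text{for all }\nu\in N_\Omega(w).\tag{2.1}$$

**Definition 2.2 (Calmness of order $q$)** *Let $0<q\le1$. A local solution $\bar w$ of* (VP) *is calm of order $q$ if $F(w)\ge F(\bar w)-Cg(w)^q$ for some $C$ and all $w\in\Omega$ near $\bar w$.*

The case $q=1$ is the calmness used in [13].

We use Sard's theorem in the following form: the critical values of a real $C^r$ function on a manifold of dimension at most $r$ form a null set.

"Subanalytic" means globally subanalytic. "Definable" means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, which contains all subanalytic sets and the functions $\exp$ and $\ln$. Both classes are closed under first order definitions. We need the following standard facts [9].

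* A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function of one variable is piecewise $C^1$ and monotone. In a definable family, the numbers of pieces are uniformly bounded.
* A definable family of nonempty sets has a definable selection.
* A subanalytic set is a finite union of analytic manifolds. A subanalytic function $a(t)$ that tends to zero as $t\downarrow0$ is $O(t^\theta)$ for some $\theta>0$.

**Proposition 2.1** ([7, Theorem 1.3]; see also [8]) *If $h(z,y)$ is subanalytic and integrable in $y$ for every $z$, then $z\mapsto\int h(z,y)\,dy$ is definable.*

**Lemma 2.1** (a) *Let $\rho$ be a coordinate and $\psi\ge0$ a definable function on a definable set. Suppose that $\rho\to\infty$ and $\psi\to0$ along a sequence in the set. Then $\psi\to0$ along a definable curve in the set, parametrized by large $\rho$.*

(b) *If $\omega(\rho)$ is bounded and definable, then $\dot\omega=o(1/(\rho\ln\rho))$ as $\rho\to\infty$.*

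**Proof.** For (a), select definably, for each $t>0$, a point with $\psi<t$ and $\rho>1/t$. For small $t$, the function $\rho(t)$ is continuous and strictly monotone, so we may use it as the parameter. For (b), argue coordinatewise. The definable function $\rho\ln\rho\,|\dot\omega|$ has a limit in $[0,\infty]$. This limit is zero because $\omega$ is eventually monotone, so that $|\dot\omega|$ is integrable. ■

**Assumption 2.1** *The sets $X,Y$ are subanalytic. So are the restrictions of $F,f$ to a closed ball containing $\Omega$ in its interior.*

This holds if $X,Y$ are semialgebraic and $F,f$ are real analytic. In that case $\operatorname{vol}S(x)=0$ unless $f(x,\cdot)$ is constant.

## 3 Constraint qualification for the smoothed problem

Define the Gibbs density and its negative entropy by

$$p_\rho(x,y):=e^{-\rho g_\rho(x,y)},\qquad K_\rho(x):=\int_Yp_\rho\ln p_\rho\,dy.$$

**Lemma 3.1** *The following statements hold uniformly in $x\in X$.*

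(a) *For $\rho\ge3$,*

$$\partial_\rho\gamma_\rho=-K_\rho/\rho^2,\qquad K_\rho\le\rho b_\rho\le m\ln\rho+C.\tag{3.1}$$

(b) *If $\operatorname{vol}S(x)<1$ for all $x\in X$, there is $\kappa>0$ with $K_\rho\ge\kappa$ for all large $\rho$.*

(c) *If Assumption 2.1 holds and $\operatorname{vol}S(x)=0$ for all $x\in X$, there is $c_0>0$ with $K_\rho\ge c_0\ln\rho$ for all large $\rho$.*

**Proof.** (a) We have $\partial_\rho(\rho\gamma_\rho)=\int fp_\rho$ and

$$K_\rho=\rho\gamma_\rho-\rho\int fp_\rho=\rho b_\rho-\rho\int gp_\rho.$$

This gives the identity and the first inequality. For $z\in S(x)$, the function $\rho g(x,\cdot)$ is uniformly bounded on $z+\rho^{-1}(Y-z)\subseteq Y$. Hence $e^{-\rho b_\rho}=\int e^{-\rho g}\ge c\rho^{-m}$, which gives the second inequality. It also gives

$$p_\rho\le C\rho^me^{-\rho g}.\tag{3.2}$$

(b) Let $Y_t(x):=\{y\in Y:g(x,y)\le t\}$ and $v(t):=\sup_{x\in X}\operatorname{vol}Y_t(x)$. If $x_j\to x$ and $t_j\downarrow0$, then $\limsup_jY_{t_j}(x_j)\subseteq S(x)$. Compactness and Fatou's lemma therefore give $v(0+)\le\operatorname{vol}S(x)$ for some $x\in X$.

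Take $t=\rho^{-1/2}$, and let $\alpha$ be the Gibbs mass of $Y\setminus Y_t(x)$. By (3.2), $\alpha\to0$ uniformly. Jensen's inequality on $Y_t(x)$ and on its complement gives, for large $\rho$,

$$K_\rho\ge(1-\alpha)\ln\frac{1-\alpha}{v(t)}+\alpha\ln\frac{\alpha}{\operatorname{vol}Y}\ge\frac12\ln\frac1{v(\rho^{-1/2})}.\tag{3.3}$$

This proves (b).

(c) Let $a(t)$ be the supremum of the side lengths of axis-parallel cubes contained in some $Y_t(x)$. It is subanalytic and $a(t)^m\le v(t)\to0$. Hence $a(t)=O(t^\theta)$ for some $\theta>0$.

With $e_i$ the coordinate vectors, put $E_0:=Y_t(x)$ and

$$E_i:=\{y:\ y+[0,2a(t)]e_i\subseteq E_{i-1}\},\qquad i=1,\dots,m.$$

Then $E_m=\emptyset$. A line parallel to $e_i$ meets $E_{i-1}$ in a uniformly bounded number of intervals. Each of them loses length at most $2a(t)$ in passing to $E_i$. Thus $\operatorname{vol}(E_{i-1}\setminus E_i)\le Ca(t)$, and $v(t)=O(t^\theta)$. Now use (3.3). ■

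In case (b), the feasible sets of $(\mathrm{VP})^\rho$ therefore decrease with $\rho$ for large $\rho$. They lie between those of $(\mathrm{VP})_\varepsilon$ for $\varepsilon=\kappa/\rho$ and $\varepsilon=C\ell(\rho)$. The sign of $\partial_\rho\gamma_\rho$ also gives our first regularity result.

**Theorem 3.1** *Let $X,Y$ be subanalytic, $f\in C^{n+m}$, and $\operatorname{vol}S(x)<1$ for all $x\in X$. For almost every sufficiently large $\rho$, the* NNAMCQ *holds at every feasible point of $(\mathrm{VP})^\rho$.*

**Proof.** The function $g_\rho(w)$ is $C^{n+m}$ in $(w,\rho)$, and $\partial_\rho g_\rho>0$ for $\rho$ greater than some $\bar\rho$. Write $\Omega$ as a finite union of analytic manifolds $\mathcal M$. The solutions of $g_\rho(w)=0$ in $\mathcal M\times(\bar\rho,\infty)$ form the graph of a $C^{n+m}$ function $\rho=R(w)$ on an open subset of $\mathcal M$. If the NNAMCQ fails at such a point, then by (2.1) the derivative of $g_\rho$ along $\mathcal M$ vanishes. Hence $\rho$ is a critical value of $R$, and Sard's theorem applies. ■

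To pass from almost every $\rho$ to every large $\rho$, we enclose the entropy function in a definable set.

**Proposition 3.1** *Under Assumption 2.1, there are a definable set $\mathcal D$ of tuples $(x,\rho,\gamma,\zeta,K)$, with $x\in X$ and $\rho\ge3$, and a bounded definable map $\omega$ on $\mathcal D$ with the following properties.*

(a) *$(x,\rho,\gamma_\rho(x),\nabla\gamma_\rho(x),K_\rho(x))\in\mathcal D$ for all $x\in X$ and $\rho\ge3$.*

(b) *Along every definable curve in $\mathcal D$, except at finitely many points,*

$$\Big|\dot\gamma-\zeta^T\dot x+\frac{K\dot\rho}{\rho^2}\Big|\le C\Big(\ell\,\|\dot\omega\|+\frac{|\dot\rho|}{\rho^2\sqrt{\ln\rho}}\Big),\tag{3.4}$$

*where $C$ does not depend on the curve.*

**Proof.** Put

$$J(x,u,\rho):=\frac12\int_Y\max\{u-\rho f(x,y),0\}^2\,dy,\qquad A:=u-\ln J.$$

The function $J$ is $C^1$, and it is definable by Proposition 2.1. It is positive exactly when $u>\rho V(x)$. On that set $A$ is definable and $C^1$, and $\partial_uA\le1$.

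*Step 1: a mixture representation.* Fix $(x,\rho)$ and let $\varphi:=\rho\gamma_\rho(x)$. Since $\frac12s^2e^{-s}$ is a probability density on $(0,\infty)$, Fubini's theorem gives

$$e^{-\varphi}=\int_{\mathbb R}e^{-u}J\,du.\tag{3.5}$$

Thus $P(u):=e^{\varphi-A}$ is a probability density on $(\rho V(x),\infty)$. It is the density of $\rho f(x,\mathsf y)+\mathsf s$, where $\mathsf y$ has density $p_\rho(x,\cdot)$ and $\mathsf s$ is independent with density $\frac12s^2e^{-s}$. In particular, $P\le1$.

Write $\mathbb E$ for the expectation under $P$, and put $s:=u-\rho V(x)$. Differentiating (3.5) and using (3.1), we obtain

$$\mathbb E\,\nabla_xA=\rho\nabla\gamma_\rho,\qquad \mathbb E\,\partial_\rho A=\gamma_\rho-K_\rho/\rho.$$

Since $P'=-P\,\partial_uA$, integration by parts gives

$$\mathbb E\,\partial_uA=0,\qquad \mathbb E[s\,\partial_uA]=1,\qquad \mathbb E[s^2\partial_uA]=2\,\mathbb Es\ge0.$$

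By (3.2), $\mathbb Es^2\le C\ln^2\rho$. As $|\partial_uA|\le2-\partial_uA$, it follows that

$$\mathbb E[s^2|\partial_uA|]\le C\ln^2\rho.$$

Finally, $\sqrt P\ln^2P\le3$ for $0<P\le1$. The Cauchy–Schwarz inequality with the weight $1+s^2/\ln^2\rho$ then gives

$$\mathbb E(A-\varphi)^2=\int P\ln^2P\le3\int\sqrt P\le C\sqrt{\ln\rho}.$$

*Step 2: a finite mixture.* The mean of an integrable random vector lies in the convex hull of its range. By Carathéodory's theorem, there are $n+6$ weights $\pi_i\ge0$ with sum one and points $u_i>\rho V(x)$ that reproduce the means we need. Write

$$A_i:=A(x,u_i,\rho),\quad a_i:=\pi_i\partial_uA_i,\quad s_i:=u_i-\rho V(x),\quad h_i:=A_i-\rho\gamma.$$

For the tuple in (a), we obtain

$$\begin{gathered}\sum\pi_i\nabla_xA_i=\rho\zeta,\qquad \sum\pi_i\partial_\rho A_i=\gamma-K/\rho,\\ \sum a_i=0,\qquad \sum a_is_i=1,\\ \sum|a_i|s_i^2\le C\ln^2\rho,\qquad \sum\pi_ih_i^2\le C\sqrt{\ln\rho}.\end{gathered}\tag{3.6}$$

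Fix this constant $C$. Let $\mathcal D$ be the set of all tuples for which (3.6) has a solution $(\pi_i,u_i)_i$, and select a solution definably. Then $\mathcal D$ is definable and (a) holds. Put $h:=\sum\pi_ih_i$ and

$$\omega:=\Big((\sqrt{\pi_i})_i,\ (\sqrt{|a_i|})_i,\ h/(\ln\rho)^{1/4}\Big).$$

This map is bounded. Indeed, $a_i\le\pi_i$ and $\sum a_i=0$ give $\sum|a_i|\le2$, while $h^2\le\sum\pi_ih_i^2$.

*Step 3: the chain rule.* Differentiate $\rho\gamma=\sum\pi_iA_i-h$ along a definable curve. Since $\sum\dot\pi_i=0$, we have $\sum\dot\pi_iA_i=\sum\dot\pi_ih_i$. By the second line of (3.6),

$$\sum a_i\dot u_i=\sum a_i\dot s_i=-\sum\dot a_is_i.$$

With the first line of (3.6), this yields

$$\rho\Big(\dot\gamma-\zeta^T\dot x+\frac{K\dot\rho}{\rho^2}\Big)=\sum\dot\pi_ih_i-\sum\dot a_is_i-\dot h.$$

We have $|\dot\pi_i|\le2\sqrt{\pi_i}\,\|\dot\omega\|$ and $|\dot a_i|\le2\sqrt{|a_i|}\,\|\dot\omega\|$. By the third line of (3.6), both sums are therefore at most $C\ln\rho\,\|\dot\omega\|$ in absolute value. Also

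$$|\dot h|\le(\ln\rho)^{1/4}\|\dot\omega\|+C|\dot\rho|\,\rho^{-1}(\ln\rho)^{-3/4}.$$

This proves (3.4). ■

By Lemma 2.1(b), the right side of (3.4) is $o(\rho^{-2})$ along a definable curve parametrized by $\rho\to\infty$. The error is thus small enough to preserve the sign of the entropy term.

**Theorem 3.2** *Let Assumption 2.1 hold and let $\operatorname{vol}S(x)<1$ for all $x\in X$. There are $\delta,\bar\rho>0$ such that*

$$0\notin\nabla g_\rho(w)+N_\Omega(w)\qquad\text{whenever }\rho\ge\bar\rho,\ w\in\Omega,\ 0\le g_\rho(w)\le\delta.$$

*In particular, for every $\rho\ge\bar\rho$ the* NNAMCQ *holds at every feasible point of $(\mathrm{VP})^\rho$.*

**Proof.** Consider the definable set of tuples $(w,\rho,\gamma,\zeta,K)$ with $w\in\Omega$ and

$$(x,\rho,\gamma,\zeta,K)\in\mathcal D,\quad K\ge\kappa,\quad f(w)-\gamma\ge0,\quad (\zeta,0)-\nabla f(w)\in N_\Omega(w).$$

If the theorem is false, this set contains a sequence with $\rho\to\infty$ and $f(w)-\gamma\to0$. By Lemma 2.1(a), it contains a definable curve with the same properties, parametrized by $\rho$. By (2.1) and (3.4),

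$$\frac{d}{d\rho}\big(f(w)-\gamma\big)=\frac{K+o(1)}{\rho^2}>0$$

for large $\rho$. A nonnegative, strictly increasing function cannot tend to zero. This contradiction completes the proof. ■

**Example 3.1** Let $f=0$ and $Y=[0,a]$, so that $g_\rho\equiv\rho^{-1}\ln a$. For $a=1$, the NNAMCQ fails at every point. For $a>1$, problem $(\mathrm{VP})^\rho$ is infeasible. Hence the volume bound in Theorems 3.1 and 3.2 is sharp. The bound can always be met by rescaling $y$ so that $\operatorname{vol}Y<1$.

## 4 Smoothing projected gradient algorithm with zero tolerance

Throughout this section, Assumption 2.1 holds and $\operatorname{vol}S(x)=0$ for all $x\in X$. Let

$$G_\rho^\lambda:=F+\frac\lambda2\Big(\sqrt{g_\rho^2+\rho^{-1}}+g_\rho\Big).$$

The following is Algorithm 5.1 of [13] with $\varepsilon=0$. We group its iterations into stages and omit the optional termination test.

**Algorithm 4.1** *Choose $\beta,\sigma_1\in(0,1)$, $\hat\eta,\rho_0,\lambda_0>0$, $\sigma,\sigma'>1$ and $w^0\in\Omega$. At stage $k=0,1,\dots$, put $G:=G_{\rho_k}^{\lambda_k}$ and $w:=w^k$.*

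1. *Let $w^+:=P_\Omega[w-t\nabla G(w)]$, where $t$ is the largest element of $\{1,\beta,\beta^2,\dots\}$ for which $G(w^+)-G(w)\le\sigma_1\nabla G(w)^T(w^+-w)$.*
2. *If $\|w^+-w\|/t\ge\hat\eta/\rho_k$, set $w:=w^+$ and return to Step 1. Otherwise set $u^k:=w$ and $w^{k+1}:=w^+$.*
3. *If $g_{\rho_k}(w^{k+1})>0$, set $\lambda_{k+1}:=\sigma'\lambda_k$ and call the stage raising. Otherwise set $\lambda_{k+1}:=\lambda_k$. Set $\rho_{k+1}:=\sigma\rho_k$.*

Every stage is finite [13, Lemma 3.1], and $G$ does not increase within a stage. The sequences $\{u^k\}$ and $\{w^k\}$ have the same accumulation points. We write $\ell_k:=\ell(\rho_k)$.

No relation between $\sigma$ and $\sigma'$ is assumed. The smoothing bias $\lambda_kb_{\rho_k}$ in the penalty function could therefore, a priori, tend to infinity. We will see that the test in Step 3 prevents this near the optimal set.

Let $L$ bound $\|\nabla F\|$ and $\|\nabla f\|$ on $\Omega$, so that $g$ and $g_\rho$ are $2L$-Lipschitz there. By Lemma 3.1, fix $C_0\ge c_0>0$ and $\bar\rho\ge e^2$ such that, for $\rho\ge\bar\rho$,

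$$c_0\ln\rho\le K_\rho\le\rho b_\rho\le C_0\ln\rho,\qquad C_0\ell\le\frac1{2\sqrt\rho},\qquad \frac{2L\hat\eta}{\rho}\le\frac{c_0\ell}{4}.\tag{4.1}$$

We describe the end of a stage by a definable set. Let $\mathcal T$ consist of the tuples $(w,w^+,\nu,\mu,\rho,\gamma,\zeta,K)$ with $w,w^+\in\Omega$, $\mu\ge1$, $\rho\ge\bar\rho$ and

$$\begin{gathered}(x,\rho,\gamma,\zeta,K)\in\mathcal D,\qquad \|\zeta\|\le L,\qquad c_0\ln\rho\le K\le\rho(\gamma-V(x))\le C_0\ln\rho,\\ \nu\in N_\Omega(w^+),\qquad \|w-w^+\|\le\hat\eta/\rho,\\ \big\|\nabla F(w)+\mu\big(\nabla f(w)-(\zeta,0)\big)+\nu\big\|\le\hat\eta/\rho.\end{gathered}\tag{4.2}$$

On $\mathcal T$, write $F=F(w)$, $g=g(w)$ and $\hat g:=f(w)-\gamma$. Let $\mathcal T^+$ be the subset where $\hat g\ge-c_0\ell/4$. Then

$$g\ge c_0\ell/2\qquad\text{on }\mathcal T^+.\tag{4.3}$$

Consider a stage with $\rho_k\ge\bar\rho$ and $\lambda_k\ge4$. At $u^k$ we have $\nabla G=\nabla F+\mu_k\nabla g_{\rho_k}$, where

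$$\mu_k=\frac{\lambda_k}{2}\Big(1+\frac{g_{\rho_k}}{(g_{\rho_k}^2+\rho_k^{-1})^{1/2}}\Big)\in[\lambda_k/4,\lambda_k]$$

because $g_{\rho_k}\ge-C_0\ell_k$. The vector $\nu=(u^k-w^{k+1})/t-\nabla G(u^k)$ lies in $N_\Omega(w^{k+1})$. So the stage gives a tuple in $\mathcal T$ with $w=u^k$ and $\mu=\mu_k$. By (4.1), this tuple lies in $\mathcal T^+$ if the stage is raising, and

$$g(u^k)\le2C_0\ell_k\qquad\text{if the stage is not raising.}\tag{4.4}$$

Define the bounded definable map

$$\varpi:=\big(\omega,\ w,\ \rho(w-w^+),\ (\gamma-V(x))/\ell\big)$$

on $\mathcal T$. Along a definable curve in $\mathcal T$, take the inner product of $\dot w$ with the last vector in (4.2). We have $\|\nu\|\le C\mu$, and $\nu^T\dot w=\nu^T(\dot w-\dot w^+)$ by (2.1). Together with (3.4), this gives, except at finitely many points,

$$\Big|\dot F+\mu\,\dot{\hat g}-\mu\frac{K\dot\rho}{\rho^2}\Big|\le C\mu\Big(\ell\,\|\dot\varpi\|+\frac{|\dot\rho|}{\rho^2}\Big).\tag{4.5}$$

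**Lemma 4.1** *Consider a definable curve in $\mathcal T^+$, parametrized by $\rho\to\infty$, along which $g\to0$. There is $c>0$ such that $\dot F\ge-c\mu\dot g>0$ for large $\rho$.*

**Proof.** Put $s:=\hat g+c_0\ell/2$. By (4.5) and Lemma 2.1(b), for large $\rho$,

$$\dot F/\mu\ge-\dot{\hat g}+\frac{c_0\ln\rho-C}{\rho^2}\ge-\dot s.$$

On $\mathcal T^+$ we have $c_0\ell/4\le s\le g\le s+C_0\ell\le Cs$. Thus $s$ and $g$ are positive definable functions that decrease to zero, and $s/g$ has a positive limit. The definable function $\dot s/\dot g$ also has a limit, which is the same by l'Hôpital's rule. ■

**Lemma 4.2** *There are $\delta>0$ and a definable, nonincreasing, integrable function $M:(0,\delta]\to(0,\infty)$ such that $\mu\le M(g)$ at all points of $\mathcal T^+$ with $g\le\delta$.*

**Proof.** If $g$ is bounded away from zero on $\mathcal T^+$, the claim is trivial. Otherwise $g$ takes all small positive values there. Let

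$$M(t):=\min\big\{1/t,\ \sup\{\mu:\text{tuples in }\mathcal T^+\text{ with }g=t\}\big\}.$$

Select definably a tuple with $g=t$ and $\mu\ge M(t)/2$. By (4.3), $\rho\to\infty$ as $t\downarrow0$. Since $F$ is bounded, Lemma 4.1 shows that $M$ is integrable near zero.

By definability, it follows that $M(t)<1/t$ for all small $t$. So $M(t)$ equals the supremum for such $t$. Finally, $M$ is monotone near zero. If it is nondecreasing there, replace it by a constant upper bound. ■

Put $c_1:=c_0/(4C_0+2)$. By (4.3), $c_1(g+\ell)\le g$ on $\mathcal T^+$. For $t,s\in(0,\delta]$, define

$$\bar M(t):=t^{-1/2}+4\sigma'M(c_1t),\qquad \Psi(s):=\int_0^s\bar M(t)\,dt.$$

Note that $t\bar M(t)\le\Psi(t)\to0$ as $t\downarrow0$. Let $\mathcal T_s$ be the subset of $\mathcal T$ where $g+\ell\le s$ and $\mu\le\bar M(g+\ell)$. Let $I_s$ be the set of values of $F$ on $\mathcal T_s$. None of these objects depends on $\lambda_0$, $\rho_0$ or $w^0$.

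**Lemma 4.3** *The set $\mathcal C:=\bigcap_{s>0}\overline{I_s}$ is finite.*

**Proof.** Select, definably in $(s,v)$, a tuple in $\mathcal T_s$ with $F=v$ for each $v\in I_s$. Up to finitely many points, $I_s$ splits into intervals on which the selection is $C^1$ in $v$ and $g$, $\ell$ and the coordinates of $\varpi$ are monotone. The number of these intervals is bounded independently of $s$.

The difference $g-\hat g$ is $\ell$ times a coordinate of $\varpi$, and $(K+1)/\rho^2\le C|\ell'(\rho)|$. Hence (4.5) gives

$$1=\dot F\le C\mu\big(|\dot g|+|\dot\ell|+\ell\|\dot\varpi\|\big).$$

We have $\mu\le\bar M(\ell)$ and $\mu\ell\le\Psi(s)$, and also $\mu\le\bar M(g)$ where $g>0$. Integrating over $I_s$ gives $\operatorname{vol}I_s\le C\Psi(s)$. Since $\overline{I_s}\setminus I_s$ is finite, $\mathcal C$ is a definable null subset of $\mathbb R$. It is therefore finite. ■

Let $F^*$ be the optimal value of (SBP). The next theorem requires neither calmness nor a constraint qualification.

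**Theorem 4.1** *Let Assumption 2.1 hold and let $\operatorname{vol}S(x)=0$ for all $x\in X$. Fix $\beta,\sigma_1,\hat\eta,\sigma,\sigma'$. There are $\Delta,\Lambda>0$ such that, if*

$$\lambda_0\ge\Lambda,\qquad \rho_0\ge\lambda_0^3,\qquad F(w^0)+\lambda_0g(w^0)\le F^*+\Delta,$$

*then every accumulation point of the sequence $\{w^k\}$ generated by Algorithm 4.1 is a global solution of* (SBP).

**Proof.** Choose $\Delta\in(0,1)$ with $\mathcal C\cap(F^*,F^*+3\Delta]=\emptyset$. By compactness, for all small $s$,

$$I_s\cap[F^*+2\Delta,F^*+3\Delta]=\emptyset.\tag{4.6}$$

Fix such an $s$ that also satisfies $C_2\Psi(s)\le\Delta$, where $C_2$ is the constant in (4.9) below. Choose $\Lambda\ge4$ so large that the hypotheses imply

$$\rho_0\ge\bar\rho,\quad \ell_0\le\frac s2,\quad C_0\lambda_0\ell_0\le\Delta,\quad (2C_0+1)\lambda_0^2\ell_0\le1,\quad \frac{2(F^*+3-\min_\Omega F)}{\lambda_0}\le\frac s2.$$

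Put $t_k:=g(u^k)+\ell_k$. We prove by induction that

$$t_k\le s,\qquad \lambda_k\le\bar M(t_k),\qquad F(u^k)<F^*+2\Delta.\tag{4.7}$$

The number $\frac12(\sqrt{a^2+\rho^{-1}}-\rho^{-1/2}+a)$ lies between $a/2$ and $\max\{a,0\}$. Also $g-C_0\ell\le g_\rho\le g$. Descent within stage $k$ therefore gives

$$F(u^k)+\frac{\lambda_k}2g(u^k)\le R_k:=F(w^k)+\lambda_k\big(g(w^k)+C_0\ell_k\big).\tag{4.8}$$

We have $R_0\le F^*+2\Delta$. For $k\ge1$, use $\|w^k-u^{k-1}\|\le\hat\eta\ell_{k-1}$, $\lambda_k\le\sigma'\lambda_{k-1}$ and the induction hypothesis to obtain

$$R_k\le F(u^{k-1})+C_2\lambda_{k-1}t_{k-1}\le F^*+2\Delta+C_2\Psi(s).\tag{4.9}$$

Here $C_2$ depends only on $L,\hat\eta,\sigma',C_0$. In both cases $R_k\le F^*+3\Delta$. Thus (4.8) gives

$$g(u^k)\le\frac{2(F^*+3-\min_\Omega F)}{\lambda_k},\tag{4.10}$$

and hence $t_k\le s$. For the second inequality in (4.7), we distinguish three cases.

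(i) Stage $k$ is raising. Lemma 4.2 gives $\lambda_k\le4M(g(u^k))\le4M(c_1t_k)$.

(ii) No stage up to and including $k$ is raising. By (4.4), $t_k\le(2C_0+1)\ell_0$. Hence $\lambda_k=\lambda_0\le t_k^{-1/2}$.

(iii) Stage $k$ is not raising, and $j<k$ is the last raising stage. By (4.3) and (4.4), $g(u^j)\ge c_0\ell_k/2\ge c_1t_k$. Hence $\lambda_k=\sigma'\lambda_j\le4\sigma'M(c_1t_k)$.

So $\lambda_k\le\bar M(t_k)$, and the tuple of stage $k$ lies in $\mathcal T_s$. Since $F(u^k)\le F^*+3\Delta$, (4.6) gives the last inequality in (4.7). This completes the induction.

Next, $t_k\to0$. This follows from (4.10) if $\lambda_k\to\infty$, and from (4.4) otherwise. Thus every accumulation point $\bar w$ is feasible for (SBP). Moreover, for each $s'>0$ the tuples eventually lie in $\mathcal T_{s'}$. Hence $F(\bar w)\in\mathcal C\cap[F^*,F^*+2\Delta]$, which forces $F(\bar w)=F^*$. ■

We turn to the penalty parameters. The next theorem allows any initialization.

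**Theorem 4.2** *Let Assumption 2.1 hold and let $\operatorname{vol}S(x)=0$ for all $x\in X$. Suppose that every accumulation point of $\{w^k\}$ is a local solution of* (VP) *that is calm of order $q$. Then*

$$\lambda_k=O\big((\rho_k/\ln\rho_k)^{1-q}\big).$$

*In particular, $\{\lambda_k\}$ is bounded if $q=1$.*

**Proof.** The penalty changes only after raising stages, by the factor $\sigma'$, and $\ell_k$ eventually decreases. It therefore suffices to bound $\lambda_k\ell_k^{1-q}$ over the raising stages.

Suppose that this quantity is unbounded. Pass to a subsequence of raising stages along which it tends to infinity and $u^k\to\bar w$. By Lemma 2.1(a), there is a definable curve in $\mathcal T^+$, parametrized by $\rho\to\infty$, with

$$w\to\bar w,\qquad \mu\ell^{1-q}\to\infty.$$

Along this curve $g\to0$, and $\mu$ is eventually increasing. Integrating the inequality of Lemma 4.1 from $\rho$ to infinity gives

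$$F(\bar w)-F(w)\ge c\mu g.$$

By calmness of order $q$, the left side is at most $Cg^q$. Hence $\mu\le Cg^{q-1}\le C\ell^{q-1}$ by (4.3), a contradiction. ■

The Łojasiewicz inequality gives $\operatorname{dist}(w,\{g=0\})\le Cg(w)^q$ on $\Omega$ for some $q\in(0,1]$. Every local solution is then calm of that order, so Theorem 4.2 applies to every run covered by Theorem 4.1. The case $q=1$ reads as follows.

**Corollary 4.1** *Under the hypotheses of Theorem 4.1, if* (VP) *is calm at every global solution, then $\{\lambda_k\}$ is eventually constant.*

Some volume condition is necessary here. In Example 3.1 with $a>1$, every local solution is calm and every stage is raising.

**Example 4.1 (Mirrlees' problem)** Let $X=Y=[-2,2]$ and

$$F=(x-2)^2+(y-1)^2,\qquad f=-xe^{-(y+1)^2}-e^{-(y-1)^2}.$$

The data are analytic and $f(x,\cdot)$ is never constant. The unique solution is $\bar w=(1,\bar y)$ with $\bar y\approx0.9575$; see [13, Example 5.1]. With the initialization of Theorem 4.1, we have $w^k\to\bar w$. We claim that, if $\sigma'\ge\sqrt\sigma$, then

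$$c\sqrt{\rho_k/\ln\rho_k}\le\lambda_k\le C\sqrt{\rho_k/\ln\rho_k}.$$

The two minimizers $\pm\bar y$ of $f(1,\cdot)$ are nondegenerate, and $\partial_xf(1,\bar y)>\partial_xf(1,-\bar y)$. Let $y(x)$ be the local minimizer near $\bar y$. Near $\bar w$, the feasible set is $\{(x,y(x)):x\le1\}$ and

$$g(x,y)\ge c\big(|y-y(x)|^2+\max\{x-1,0\}\big).$$

So $\bar w$ is calm of order $1/2$, and Theorem 4.2 gives the upper bound.

For the lower bound, note that $\bar w$ is interior and $\partial_yF(\bar w)\ne0$. For large $k$, (4.2) therefore gives

$$c/\lambda_k\le|\partial_yf(u^k)|\le C\sqrt{g(u^k)}.$$

By (4.4), $\lambda_k\sqrt{\ell_k}\ge c$ at every late stage that is not raising. Such a stage divides $\lambda_k\sqrt{\ell_k}$ by at most $\sqrt\sigma$, and a raising stage does not decrease it. This proves the claim.

Thus the penalty parameters are unbounded, as observed in [13], and yet the method converges to the solution. This statement concerns exact arithmetic and the initialization of Theorem 4.1. We do not claim that it covers the particular run reported in [13].

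## 5 Approximate bilevel programs

Call $\varepsilon>0$ *exceptional* if the NNAMCQ fails at some feasible point of $(\mathrm{VP})_\varepsilon$. We ask how many derivatives make the exceptional tolerances a null set. The argument of [3, 15] gives an upper bound, which we include for completeness.

**Proposition 5.1** *If $X,Y$ are boxes and $f\in C^r$ with $r\ge(n+2)m+2n$, then almost no $\varepsilon$ is exceptional.*

**Proof.** Let $\Sigma$ be the standard $n$-simplex. On the polytope $\Omega\times Y^{n+1}\times\Sigma$, whose dimension is at most $r$, consider

$$H(w,z_0,\dots,z_n,\pi):=f(w)-\sum_i\pi_if(x,z_i).$$

Suppose that $g(w)=\varepsilon$ and $0\in\partial g(w)+N_\Omega(w)$. By the theorems of Danskin and Carathéodory, there are $z_i\in S(x)$ and $\pi\in\Sigma$ with $-\nabla_wH\in N_\Omega(w)$. At this point $H=\varepsilon$, each $z_i$ maximizes $H$, and $H$ is constant in $\pi$. So the point is critical for $H$ on the relatively open face that contains it. Apply Sard's theorem on each face. ■

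For the lower bound we use ties. With one coordinate, the leader can select a lower level minimizer from an $m$-dimensional Cantor set. With a second coordinate, the leader can tie this minimizer with the others. The following lemma provides the selection.

**Lemma 5.1** *Let $Q\subset\mathbb R^m$ be a cube, $B\ge2$ and $r\ge1$ integers, and $N:=B^m$. Let $0<\theta<(2B)^{-r}$ and $N\theta\le1/4$. There are nonnegative functions $\xi,\phi\in C^r(\mathbb R^m)$ with the following property. For every sequence $a=(a_j)_{j\ge1}$ in $\{0,\dots,N-1\}$, there is $z_a\in Q$ such that*

$$\xi(z_a)=\sum_ja_j\theta^j,\qquad \nabla\xi(z_a)=0,\qquad \phi(z_a)=\sum_ja_j\theta^{2j},$$

$$\phi(z)-\phi(z_a)\le8N\big(\xi(z)-\xi(z_a)\big)^2\qquad\text{for all }z\in\mathbb R^m.\tag{5.1}$$

**Proof.** Call $Q$ the core of level 0. Divide each core of level $j-1$ into $N$ equal cubes, called cells of level $j$, and label them $0,\dots,N-1$. The core of a cell is the concentric cube of half its side length.

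For each cell $D$, take smooth functions $\chi_D,\chi'_D$ with values in $[0,1]$, obtained by rescaling one fixed pair. We require that $\chi'_D=1$ near the core, that $\chi_D=1$ on the support of $\chi'_D$, and that $\chi_D$ is supported in the interior of $D$. With $a(D)$ the label of $D$, put

$$\xi:=\sum_j\theta^j\sum_{D\text{ of level }j}a(D)\chi_D,\qquad \phi:=\sum_j\theta^{2j}\sum_{D\text{ of level }j}a(D)\chi'_D.$$

The inner sums have $C^r$ norm $O((2B)^{rj})$, so both series converge in $C^r$. Let $z_a$ be the common point of the nested cells with labels $a_1,a_2,\dots$. Each inner sum is constant near $z_a$, which gives the three equalities.

To prove (5.1), fix $z$. The levels at which $z$ lies in the support of some $\chi'_D$ form an initial segment $1,\dots,J$, where $0\le J\le\infty$. Let $a'_j$ be the corresponding labels. Then

$$\phi(z)\le\sum_{j\le J}a'_j\theta^{2j},\qquad \xi(z)=\sum_{j\le J}a'_j\theta^j+t\theta^{J+1}$$

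for some $t\in[0,N-1]$, where the last term is absent if $J=\infty$.

If $a'_j=a_j$ for all $j\le J$, then $\phi(z)\le\phi(z_a)$. Otherwise let $j$ be the first index at which they differ. Since $N\theta\le1/4$, we have

$$|\xi(z)-\xi(z_a)|\ge\theta^j/2,\qquad \phi(z)-\phi(z_a)\le2N\theta^{2j}.$$

In both cases (5.1) follows. ■

**Theorem 5.1** *Let $X=[-1,1]^n$ and $Y=[0,\frac12]^m$, and let $r$ be an integer with*

$$1\le r<m+\frac m2\Big\lceil\frac n2\Big\rceil.$$

*There are $f\in C^r$ and $\varepsilon_0>0$ such that every $\varepsilon\in(0,\varepsilon_0]$ is exceptional.*

**Proof.** Put $d:=\lceil n/2\rceil$, $N:=B^m$ and $\theta:=N^{-(d+2)/2}$. Since $r<m(d+2)/2$, the hypotheses of Lemma 5.1 hold for large $B$. They then also hold with $(B^2,N^2,\theta^2)$ in place of $(B,N,\theta)$.

Choose disjoint cubes $Q_0,\dots,Q_d$ in the interior of $Y$. For $1\le i\le d$, let $\xi_i,\phi_i$ be given by the lemma on $Q_i$ with $(B,\theta)$. Let $\xi_0$ be given by the lemma on $Q_0$ with $(B^2,\theta^2)$.

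Name $2d-1\le n$ coordinates of $x$ as $u_1,\dots,u_d,v_1,\dots,v_{d-1}$, and put $v_d:=-\sum_{i<d}v_i$. With $\alpha:=1/(8N^d)$, define

$$f_0(x,y):=\frac{\alpha N^d}{d}\,\xi_0(y),$$

$$f_i(x,y):=v_i+\big(u_i-\xi_i(y)\big)^2-\alpha N^{i-1}\phi_i(y),\qquad 1\le i\le d.$$

Let $\eta_0,\dots,\eta_d$ be smooth functions with values in $[0,1]$ and disjoint supports, with $\eta_i=1$ near $Q_i$. Set

$$f(x,y):=\sum_{i=0}^d\eta_i(y)f_i(x,y).$$

Take arbitrary digit sequences $a^1,\dots,a^d$, with associated points $z_i\in Q_i$. Put

$$U_i:=-\alpha N^{i-1}\phi_i(z_i)\in[-1,0],\qquad \bar U:=\frac1d\sum_iU_i.$$

Choose $x\in X$ with $u_i=\xi_i(z_i)$ and $v_i=\bar U-U_i$. This is consistent with the definition of $v_d$.

Since $\alpha N^{i-1}\le1/(8N)$, (5.1) gives $f_i(x,\cdot)\ge\bar U$ for $i\ge1$, with equality at $z_i$. Also $f_0\ge0\ge\bar U$. Hence $V(x)=\bar U$ and $z_1,\dots,z_d\in S(x)$. By Danskin's theorem,

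$$0=\frac1d\sum_i\nabla_xv_i=\frac1d\sum_i\nabla_xf(x,z_i)\in\partial V(x).$$

Now take a sequence $a^0$ in $\{0,\dots,N^2-1\}$, with associated point $y\in Q_0$. Then $\nabla f(x,y)=0$, so $0\in\partial g(x,y)$. Moreover,

$$g(x,y)=\frac\alpha d\sum_{j\ge1}N^{-(d+2)j}\Big(N^da^0_j+\sum_{i=1}^dN^{i-1}a^i_j\Big).$$

For each $j$, the bracket is an arbitrary digit in base $N^{d+2}$. Thus $g(x,y)$ takes every value in $[0,\alpha/d]$, and we may take $\varepsilon_0:=\alpha/d$. ■

**Corollary 5.1** *Let $r(n,m)$ be the least integer $r\ge1$ such that, for all boxes $X,Y$ and all $f\in C^r$, almost no tolerance is exceptional. Then*

$$m+\frac m2\Big\lceil\frac n2\Big\rceil\le r(n,m)\le(n+2)m+2n.$$

*Moreover, for every $n\ge1$ and $m\ge5$ there is a $C^{n+m}$ problem for which every small tolerance is exceptional, while $(\mathrm{VP})^\rho$ satisfies the* NNAMCQ *at all feasible points for almost all large $\rho$.*

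**Proof.** The bounds follow from Proposition 5.1 and Theorem 5.1. If $m\ge5$, then $r=n+m$ is admissible in Theorem 5.1. There $\operatorname{vol}Y<1$, so Theorem 3.1 applies. ■

The construction also applies to the value function itself. If $n\ge5$ and $1\le r<\frac m2\lceil n/2\rceil$, omit $Q_0$ and take $\theta=N^{-d/2}$. The hypotheses of Lemma 5.1 again hold for large $B$, and the Clarke critical values of $V$ cover $[-\alpha/d,0]$. Hence the product of the dimensions in the Sard theorems of [3, 15] cannot be avoided.

## 6 Conclusions

When the lower level solution sets have volume less than one, the bias of the integral entropy function relaxes the value function constraint. On subanalytic sets it restores the constraint qualification for all large $\rho$ if the objectives are subanalytic, and for almost all large $\rho$ with $n+m$ derivatives. A constant tolerance needs of the order of $nm$ derivatives. For subanalytic data whose lower level solution sets have volume zero, the algorithm of Lin, Xu and Ye works locally without a tolerance, and the order of calmness bounds the growth of its penalty parameters.

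Two limitations remain. Theorem 4.1 is local, with constants that are not explicit. We have also determined $r(n,m)$ only up to an absolute constant factor.

## References

[1] J.H. Alcantara and A. Takeda, *Theoretical smoothing frameworks for nonsmooth simple bilevel problems*, arXiv:2401.17852.

[2] X. Bai, S. Zeng and J. Zhang, *Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers*, arXiv:2607.17772.

[3] L. Barbet, M. Dambrine, A. Daniilidis and L. Rifford, *Sard theorems for Lipschitz functions and applications in optimization*, Israel J. Math., **212**(2016), 757-790.

[4] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., **18**(2007), 556-572.

[5] J. Bolte, A. Hochart and E. Pauwels, *Qualification conditions in semialgebraic programming*, SIAM J. Optim., **28**(2018), 1867-1891.

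[6] J. Bolte and E. Pauwels, *Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning*, Math. Program., **188**(2021), 19-51.

[7] R. Cluckers and D.J. Miller, *Stability under integration of sums of products of real globally subanalytic functions and their logarithms*, Duke Math. J., **156**(2011), 311-348.

[8] G. Comte, J.-M. Lion and J.-P. Rolin, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math., **44**(2000), 884-888.

[9] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., **84**(1996), 497-540.

[10] S.C. Fang and S.Y. Wu, *Solving min-max problems and linear semi-infinite programs*, Comput. Math. Appl., **32**(1996), 87-93.

[11] S. Ferry, *When ε-boundaries are manifolds*, Fund. Math., **90**(1976), 199-210.

[12] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, **48**(1998), 769-783.

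[13] G.-H. Lin, M. Xu and J.J. Ye, *On solving simple bilevel programs with a nonconvex lower level program*, Math. Program., **144**(2014), 277-305.

[14] J. Mirrlees, *The theory of moral hazard and unobservable behaviour: Part I*, Review of Economic Studies, **66**(1999), 3-22.

[15] L. Rifford, *A Morse-Sard theorem for the distance function on Riemannian manifolds*, Manuscripta Math., **113**(2004), 251-265.

[16] M. Tao, *Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework*, arXiv:2609.28306.

[17] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., **1**(1935), 514-517.

[18] J. Xu, G. Li and T.K. Pong, *Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods*, arXiv:2610.26263.

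[19] M. Xu, J.J. Ye and L. Zhang, *Smoothing SQP methods for solving degenerate nonsmooth constrained optimization problems with applications to bilevel programs*, SIAM J. Optim., **25**(2015), 1388-1410.

[20] J.J. Ye and D.L. Zhu, *Optimality conditions for bilevel programming problems*, Optim., **33**(1995), 9-27.
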